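# Correlated Bandit Power Assignment with Switching Cost: Loss Bounds Free of the Number of Power Settings

Claude

*Autonomous unpublished manuscript*

**Abstract.** A network of small base stations (SBSs) must learn its transmit powers from noisy feedback while changing them rarely. Wang and Shen modeled this task as a Gaussian bandit with a correlated prior and switching costs. Their loss bound grows at least linearly with the number of power settings, however strong the correlation. Under the same hypotheses, we give an anytime algorithm whose finite-time bound counts clusters of nearly optimal settings instead. We then evaluate the bound for $K$ SBSs under a Matérn prior of any smoothness $\nu>0$. The average loss over $T$ slots, switching included, is $O(\sqrt T)$, with no logarithmic factor and no dependence on the number of settings. With $m$ power levels per SBS, it is also at most $m^\nu$ times a power of $\log T$, although there are $m^K$ settings. Lower bounds show that the rate $\sqrt T$ is optimal, and that the factor $m^\nu$ is optimal for $\nu<1$.

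## I. Introduction

The pilot power of an indoor SBS trades coverage inside a building against leakage outside it. The best setting depends on the site and has to be learned during operation, when every change disturbs the users. With $K$ SBSs and $m$ levels each there are $n=m^K$ settings, usually too many to try. Nearby settings perform alike, however, and a learning algorithm should profit from this.

Wang and Shen [1] expressed the similarity through a correlated Gaussian prior, building on [2], [3]. Their main theorem bounds the loss of their algorithm CBPA-SC by an $O(\log T)$ sampling term and an $O(\sqrt{\log T})$ switching term. Both are sums over all suboptimal settings, with coefficients exponential in the squared prior error. Correlation and clustering help in their simulations, but the theorem does not capture this gain.

For a fixed instance and $T\to\infty$, the best coefficient of $\log T$ is the Lai–Robbins constant [4]. Agrawal, Hegde and Teneketzis [5] attained it with switching costs, and Jin et al. [6] attained it with slightly more than $\log\log T$ batches. These guarantees also sum over all settings.

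Bounds free of $n$ come from Gaussian process optimization, where the means are drawn from the prior and switching is free. For a Matérn prior, the general bounds have order $T^{(\nu+K)/(2\nu+K)}$ up to logarithms [7]–[9]. Better rates are known in special cases. Scarlett [10] proved $O(\sqrt{T\log T})$ and $\Omega(\sqrt T)$ for smooth priors in one dimension. Iwazaki [11] obtained $\sqrt T$ up to logarithms, with high probability, for sufficiently smooth priors in higher dimensions. Both arguments rely on quadratic behavior at the maximum and need $\nu>2$. For Brownian motion on an interval, Wang, Tan and Scarlett [12] proved $O(\sqrt T\log T)$ and $\Omega(\sqrt{T/\log T})$.

In this paper, we strengthen the theorem of [1] so that it accounts for correlation.

- Theorem 1 holds for every prior, mean vector, bounded switching cost and horizon, and it counts clusters instead of settings. Even without any gain from clustering, it reduces the switching term to $O(\log\log T)$ and removes the prior error from every term that grows with $T$ (Corollary 2).
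- Theorem 3 shows that the bound averages to $O(\sqrt T)$ for **every** $\nu>0$ and **every** $K$, uniformly in $n$. To our knowledge, no logarithm-free rate was known for Matérn priors, even without switching costs. For $\nu\le2$ and $K\ge2$, we know of no earlier bound with exponent $1/2$.
- Corollary 4 combines these rates with the Lai–Robbins constant in one policy, and Theorem 5 gives the lower bounds.

The algorithm borrows zooming [14] and its batched form [15], the confidence levels of Auer and Ortner [16], local polynomial models [17], and barycentric spanners [18]. We add a restart schedule that makes it anytime without losing a logarithm. The main new step is Lemma 6, which shows that the nearly optimal settings occupy a bounded expected number of cells at every scale. Grill, Valko and Munos [13] proved such a bound for Brownian motion. Our proof uses Gaussian shifts, which Molchan [19] applied to maxima of fractional Brownian motion, together with a self-bounding inequality across scales.

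Section II states the problem and Section III gives the algorithm. Section IV analyzes it for arbitrary priors, and Section V treats multi-SBS priors. Section VI concludes. All proofs are in the appendices.

## II. System Model and Problem Formulation

### A. Network Model

The power settings, or *arms*, form a set $\mathcal A=\{1,\dots,n\}$ with $n\ge2$. In slot $t$ the controller selects an arm $a(t)$ and observes $\mu_{a(t)}$ plus independent Gaussian noise of known variance. We choose units so that this variance, $\sigma_0^2$ in [1], equals one.

As in [1], the best arm $i^*$ is unique. We write $\Delta_i=\mu_{i^*}-\mu_i$ and $\Delta_{\max}=\max_i\Delta_i$. Changing from $i$ to $j$ costs $s_{ij}\in[0,s]$, with $s_{ii}=0$. The controller holds a prior $\mathcal N(\mu^0,\Sigma_0)$ with $\Sigma_0$ positive definite, and $X=\mu-\mu^0$ is the error of its mean.

### B. Problem Formulation

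The expected cumulative loss, denoted $\mathbb E[R_T^{SC}]$ in [1], is
$$R_\mu(T)=\mathbb E_\mu\Big[\sum_{t=1}^T\Delta_{a(t)}+\sum_{t=2}^Ts_{a(t-1)a(t)}\Big].$$
Its average over the prior is $\bar R(T)$. The algorithm is not told $T$.

In [1], $\Sigma_0$ has unit diagonal in our units. The leading term of [1, Theorem 1] is $\sum_{i\ne i^*}\Delta_iC_1^i\log T$, where
$$C_1^i=\frac{16}{\Delta_i^2}+\frac{\log 2}{2}\Big(e^{3M_{i^*}^2/2}+e^{3M_i^2/2}\Big)$$
and the error measures satisfy $M_i\ge\|\Sigma_0^{-1}X\|_1$. Since $16/\Delta+\Delta\log2>6$, that bound always exceeds $6(n-1)\log T$. Our aim is to remove this dependence on $n$ when the prior describes the site well.

## III. Multiscale Power Assignment with Switching Cost

### A. Clusters

A *cluster model of order $q$* assigns to each tolerance $\eta\in(0,1)$ a partition $\Pi(\eta)$ of $\mathcal A$. Each cluster $c$ carries a linear space $V_c$ of functions on $c$, which contains the constants and has dimension at most $q$. The *misfit* of $c$ is
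$$\operatorname{mis}(c)=\min_{v\in V_c}\max_{i\in c}|X_i-v(i)|.$$

Every prior yields a *medoid model* of order one. Let $d(i,j)$ be the prior standard deviation of $\mu_i-\mu_j$. Choose a maximal set of medoids with pairwise distances above $\eta$, attach each arm to a nearest medoid, and let $V_c$ be the constants. Then
$$\operatorname{mis}(c)\le M\eta,\qquad M=\max_{i\ne j}\frac{|X_i-X_j|}{d(i,j)}.\tag{1}$$
Section V uses a polynomial model instead.

### B. The Algorithm

Put $r_k=2^{-k}$. A *run* at level $k$, with confidence parameter $L$ and input $B\subseteq\mathcal A$, has three steps.

1. For each $c\in\Pi(r_k/L)$ meeting $B$, choose at most $q$ representatives $J_c\subseteq B\cap c$ and weights $w_{ij}\in[-1,1]$ such that $v(i)=\sum_{j\in J_c}w_{ij}v(j)$ for all $v\in V_c$ and $i\in B\cap c$.
2. Play each representative $j$ for $16q^2L4^k$ consecutive slots. Call this a *visit*, and let $\bar y_j$ be its average reward.
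3. For $i\in B\cap c$, set $\hat\mu_i=\mu_i^0+\sum_{j\in J_c}w_{ij}(\bar y_j-\mu_j^0)$. Output $\{i\in B:\hat\mu_i\ge\max_B\hat\mu-2r_k\}$.

Step 1 is always possible [18]. Take a basis of the restriction of $V_c$ to $B\cap c$, and choose arms that maximize the absolute determinant of its evaluation matrix. Cramer's rule then gives $|w_{ij}|\le1$.

Frame $f\ge1$ consists of the slots $4^{f-1}\le t<4^f$. Let $\lambda(f)$ be the largest power of two dividing $f$.

> **Algorithm 1: Multiscale Correlated Power Assignment with Switching Cost (MCPA-SC)**
>
> Set $B_1=\mathcal A$ and $L_k=1$ for all $k\ge1$. Level $k$ has input $B_k$ and output $B_{k+1}$. In each frame $f$:
>
> 1. *Reset* every level $k$ with $f-2\lambda(f)<k\le f$: erase its output, abandon its unfinished run if there is one, and double $L_k$.
> 2. Until the frame ends, work on the lowest level $k$ that has no output, using $L=L_k$. Resume its run if one is unfinished, and otherwise start one.

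Coarse levels are thus repeated rarely and with high confidence, while fine levels are repeated often and with low confidence.

## IV. Performance Analysis of the Proposed Algorithm

Fix $T$ and let $F=\lfloor\log_4T\rfloor+1$. Let $\mathcal I_T$ be the set of pairs $(k,L)$ with $1\le k\le F$, $L\in\{2,4,8,\dots\}$ and $L\le4(F-k)+2$. Define
$$\mathcal A_1=\mathcal A,\quad W_1=\Delta_{\max},\qquad \mathcal A_k=\{i:\Delta_i\le8r_k\},\quad W_k=2^k\quad(k\ge2).$$

Let $n_{k,L}$ be the number of clusters of $\Pi(r_k/L)$ that meet $\mathcal A_k\setminus\{i^*\}$. Set $b_{k,L}=1$ if $n_{k,L}\ge1$ and some cluster of this partition meets $\mathcal A_k$ and has misfit above $r_k/(4q)$. Otherwise set $b_{k,L}=0$. Both quantities are deterministic given $\mu$.

**Theorem 1.** *For every cluster model of order $q$, every $\mu$ and every $T$, MCPA-SC satisfies*
$$R_\mu(T)\le\sum_{(k,L)\in\mathcal I_T}\Big[18q\,(8q^2LW_k+s)\,n_{k,L}+4^{L+1}(2W_k+s)\,b_{k,L}\Big].\tag{2}$$

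*Proof.* See Appendix A.

The number of arms does not appear in (2). After the first level, an error in the prior matters only in clusters that contain a nearly optimal arm. To compare directly with [1], we can give up the gain from clustering and count arms.

**Corollary 2.** *Let $G_i=\Delta_{\max}+1/\Delta_i$ and $H_i=\log(2+1/\Delta_i)$. There is an absolute constant $a$ such that, with the medoid model of any prior and for all $T\ge16$,*
$$R_\mu(T)\le a\sum_{i\ne i^*}\big(G_i\log T+sH_i\log\log T\big)+a\,256^M\max_{i\ne i^*}(G_i+sH_i).$$
*In the setting of [1], $M\le\min_iM_i$.*

*Proof.* See Appendix B.

In [1], the factor $e^{3M_i^2/2}$ multiplies both $\log T$ and $\sqrt{\log T}$. Here the prior error affects only a constant term. The constant $a$ is large, but Corollary 4 below obtains the optimal leading coefficient.

## V. Removing the Dependence on the Number of Settings in Multi-SBS

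Identify the arms with distinct normalized power vectors $p_i\in[0,1)^K$, and define $m$ by $1/m=\min_{i\ne j}\|p_i-p_j\|_\infty$. The main example is the grid $\{0,1/m,\dots,(m-1)/m\}^K$. Any finite set is allowed, which covers the constraints on neighboring powers used in [1].

We call the prior *$\nu$-Matérn* if
$$\Sigma_0(i,j)=\int_{\mathbb R^K}e^{\mathrm i\xi\cdot(p_i-p_j)}S(\xi)\,d\xi,\qquad \Gamma^{-1}\le S(\xi)(1+|\xi|^2)^{\nu+K/2}\le\Gamma\tag{3}$$
for an even function $S$ and a constant $\Gamma$, and if $|\mu_i^0-\mu_j^0|\le\Gamma$ for all $i,j$. The exponential kernel used in [3] has $\nu=1/2$. From now on $\kappa=K/\nu$, and $C,C_0,C_1,\dots$ are positive constants depending only on $K$, $\nu$ and $\Gamma$. The value of $C$ may change from line to line.

The *polynomial model* is defined as follows. Given $\eta$, let $\delta$ be the largest power of $1/2$ with $\delta^\nu\le\eta$, and group the arms by dyadic cubes of side $\delta$. Let $V_c$ consist of the polynomials of degree below $D=\lfloor2\nu\rfloor+1$ in each variable, so that $q=D^K$. This model requires $\nu$, but not the amplitude or length scale of the kernel.

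### A. Upper Bound Analysis

**Theorem 3.** *Let $\nu>0$ and $K\ge1$. For every finite set of arms, every $\nu$-Matérn prior and every $T\ge2$, MCPA-SC with the polynomial model satisfies*
$$\bar R(T)\le C\sqrt T+Cs(\log T)^{1+\kappa}.\tag{4}$$
*If $T\ge m^{2\nu}$, then also*
$$\bar R(T)\le Cm^\nu\Big(1+\log\frac T{m^{2\nu}}\Big)^{\max(2,\kappa)}+Cs(\log T)^{1+\kappa}.\tag{5}$$

*Proof.* See Appendix C.

For the exponential kernel, (5) has the factor $\sqrt m$ for every $K$, where the bound of [1] has at least $m^K-1$. Some averaging or restriction on $\mu$ is unavoidable in such a statement, because an arbitrary $\mu$ can hide one good arm among $n$ otherwise equal ones.

These rates are compatible with asymptotic optimality at every individual $\mu$. It suffices to hand over to a standard block rule after a long enough time.

**Corollary 4.** *In the setting of Theorem 3, there is an anytime policy that satisfies (4) and (5), with a larger $C$, and for every fixed $\mu$ satisfies*
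$$R_\mu(T)\le\sum_{i\ne i^*}\frac{2\log T}{\Delta_i}+O\big((\log T)^{2/3}\big).$$

*Proof.* See Appendix D.

### B. Lower Bound Analysis

**Theorem 5.** *Suppose that (3) holds and $\mu^0$ is constant. The following bounds apply to every policy, even if it knows $T$ and switches for free.*

*(a) If $\nu<1$ and the arms form the grid with $m\ge16$ levels per SBS, then $\bar R(T)\ge\min\{\sqrt T,m^\nu\}/C$.*

*(b) For every $\nu>0$ and every $T$, there is a set of arms on which $\bar R(T)\ge\sqrt T/C$.*

*Proof.* See Appendix E.

For fixed $s$ and $\nu<1$, the optimal average loss on the grid is therefore $\Theta(\sqrt T)$ throughout $2\le T\le m^{2\nu}$, in every dimension. For $\nu\ge1$ we prove optimality only as a rate uniform over arm sets. We do not claim that the logarithmic exponents in (5) are optimal.

## VI. Conclusion

We have replaced the sum over power settings in the main theorem of [1] by a sum over clusters of nearly optimal settings. Under any Matérn prior, the new bound averages to the optimal order $\sqrt T$, however finely the powers are quantized, and switching adds only a power of $\log T$. Our constants grow at least exponentially with $K$. Reducing them and adapting to an unknown $\nu$ are natural next steps.

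## Appendix A: Proof of Theorem 1

*The schedule.* Level $k$ is first reset in frame $k$, which makes $L_k=2$. If $2^j\le f-k<2^{j+1}$, the reset condition $2\lambda(f)>f-k$ says that $2^j$ divides $f$. Exactly one frame in this range therefore resets level $k$, and it makes $L_k=2^{j+2}$. Hence, in every frame $f\ge k$,
$$f-k<L_k\le4(f-k)+2.$$

Call the frames in which $L_k=L$ the *lifetime* of $(k,L)$. It comprises at most $L$ frames, ends before slot $4^{k+L}$, and contains at most one run of level $k$. A run of level $f$ is longer than frame $f$, so only levels $k\le f$ are used in that frame. Thus all runs up to slot $T$ have $(k,L)\in\mathcal I_T$. Resetting a level also resets all higher levels in use, so each stored output was computed from the current input and the current $L_k$.

Every switch enters or leaves a visit to a suboptimal arm. It therefore suffices to charge each such visit its sampling loss plus $2s$.

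*Sound runs.* Call $B_k$ *sound* if $i^*\in B_k\subseteq\mathcal A_k$, and call a run sound if its input is. The set $B_1$ is sound. Every $i\in\mathcal A_k$ has $4^k\Delta_i\le8W_k$. A sound run $(k,L)$ visits at most $qn_{k,L}$ suboptimal arms, so its charge is at most
$$qn_{k,L}(128q^2LW_k+2s).\tag{6}$$

*Failures.* A sound run *fails* if it finishes with an unsound output. This is impossible when $n_{k,L}=0$, since the input is then $\{i^*\}$.

Suppose that $n_{k,L}\ge1$ and $b_{k,L}=0$. There are at most $2qn_{k,L}$ representatives, and they are fixed when the run starts. Conditionally on the history at that time, each completes a visit with $|\bar y_j-\mu_j|>r_k/(2q)$ with probability at most $2e^{-2L}\le2\cdot4^{-L}$. If none does, then for all $i\in B_k$,
$$|\hat\mu_i-\mu_i|\le q\,\frac{r_k}{2q}+(1+q)\frac{r_k}{4q}\le r_k.$$
In that case $i^*$ is kept, and every arm kept has $\Delta_i\le4r_k=8r_{k+1}$. In all cases, therefore,
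$$\mathbb P\{(k,L)\text{ fails}\}\le4qn_{k,L}4^{-L}+b_{k,L}.\tag{7}$$

*Unsound runs.* During an unsound run, take the lowest $k$ whose stored output $B_{k+1}$ is unsound, and assign the run to the failed pair $(k,L)$ that produced this output. All runs assigned to $(k,L)$ lie in its lifetime and use only arms of $\mathcal A_k$. Their sampling loss is thus at most $8W_k4^L$.

Each of their complete visits takes at least $4^k$ slots, and at most one visit is cut short per frame. They therefore make at most $4^L+L\le2\cdot4^L$ visits, and their total charge is at most $4^L(8W_k+4s)$. Multiplying by (7), adding (6), using $L\ge2$ and summing over $\mathcal I_T$ gives (2). ∎

## Appendix B: Proof of Corollary 2

We have $q=1$ and $n_{k,L}\le|\mathcal A_k|-1$. A suboptimal arm $i$ belongs to $\mathcal A_k$ only if $k=1$ or $2^k\le8/\Delta_i$. There are $O(H_i)$ such levels, and their weights $W_k$ sum to at most $16G_i$. At each level there are at most $\log_2(4F)$ values of $L$, with sum at most $8F$. This bounds the first part of (2).

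By (1), $b_{k,L}=1$ forces $L<4M$. It also forces $\mathcal A_k$ to contain a second-best arm. The values of $4^L$ with $L<4M$ sum to at most $2\cdot256^M$, which bounds the second part.

Finally, let $w=\Sigma_0^{-1}X$. If $\Sigma_0$ has unit diagonal, the Cauchy–Schwarz inequality gives
$$|X_i-X_j|=\Big|\sum_lw_l\big(\Sigma_0(i,l)-\Sigma_0(j,l)\big)\Big|\le\|w\|_1\,d(i,j).$$
Hence $M\le\|w\|_1\le\min_iM_i$. ∎

## Appendix C: Proof of Theorem 3

Probabilities in this appendix refer to the prior, under which $i^*$ is almost surely unique. Write $\mu_i=\mu_i^0+X(p_i)$, where $X$ is a continuous version of the centered stationary Gaussian field with spectral density $S$.

Let $\mathcal D_\delta$ be the half-open dyadic cubes of side $\delta\le1$ in $[0,1)^K$. For $c\in\mathcal D_\delta$, let $c^+$ be the union of $c$ and its $3^K-1$ neighbors in $\mathbb R^K$. For $U\subseteq\mathbb R^K$, put $\Delta_U=\min\{\Delta_i:p_i\in U\}$, with $\min\emptyset=\infty$.

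We use the Gaussian shift identity. If $Z$ is centered and jointly Gaussian with $\mu$, then for every Borel set $\mathcal E$,
$$\mathbb E\big[e^Z\mathbf 1\{\mu\in\mathcal E\}\big]=e^{\operatorname{Var}(Z)/2}\,\mathbb P\{\mu+\operatorname{Cov}(Z,\mu)\in\mathcal E\}.\tag{8}$$

Fix a smooth $\varphi:\mathbb R^K\to[0,1]$ that equals one on $[0,1]^K$ and has compact support in $(-1,2)^K$. For $c\in\mathcal D_\delta$ with lower corner $x_c$, define the bump
$$h_c(x)=2\delta^\nu\varphi\big((x-x_c)/\delta\big).$$
It equals $2\delta^\nu$ on $c$ and vanishes off $c^+$. We also write $h_c$ for its vector of values at the arms.

Write $h_c(x)=\int e^{\mathrm i\xi\cdot x}\hat h_c(\xi)\,d\xi$. By Cauchy–Schwarz, $(z^\top h_c)^2\le(z^\top\Sigma_0z)\int|\hat h_c|^2/S$ for every $z\in\mathbb R^n$. Taking $z=\Sigma_0^{-1}h_c$, and then using (3) and rescaling, gives
$$h_c^\top\Sigma_0^{-1}h_c\le\int\frac{|\hat h_c|^2}{S}\le4\Gamma\int|\hat\varphi(\xi)|^2(1+|\xi|^2)^{\nu+K/2}d\xi=:\beta.\tag{9}$$

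Let $Z_c=h_c^\top\Sigma_0^{-1}(\mu-\mu^0)$, so that $\operatorname{Cov}(Z_c,\mu)=h_c$ and $\operatorname{Var}(Z_c)\le\beta$. Let $\pi_c(t)$ be the probability that the best arm of $\mu+th_c$ lies in $c^+$. By (8),
$$\pi_c(t)=e^{-t^2\operatorname{Var}(Z_c)/2}\,\mathbb E\big[e^{tZ_c}\mathbf 1\{p_{i^*}\in c^+\}\big].\tag{10}$$

**Lemma 6.** *For every dyadic $\delta\le1$ and every $t\ge1$,*
$$\sum_{c\in\mathcal D_\delta}\mathbb P\{\Delta_c\le t\delta^\nu\}\le Ct^\kappa.$$

*Proof.* Denote the sum by $A(\delta,t)$, and let $A^*=\sup_\delta A(\delta,1)$. Then $1\le A^*\le n$. We first show that
$$A(\delta,t)\le2^Kt^\kappa A^*.\tag{11}$$
Choose a power of two $\delta'\in[t^{1/\nu}\delta,2t^{1/\nu}\delta)$. If $\delta'\le1$, each cube counted by $A(\delta,t)$ lies in a cube counted by $A(\delta',1)$, and each of the latter has $(\delta'/\delta)^K$ subcubes. If $\delta'>1$, there are fewer than $(\delta'/\delta)^K$ cubes in all. This proves (11).

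The shape of the bump gives
$$\mathbb P\{\Delta_c\le\delta^\nu\}\le\pi_c(1),\qquad\pi_c(2)\le\mathbb P\{\Delta_{c^+}\le4\delta^\nu\}.$$
Cauchy–Schwarz in (10) gives $\pi_c(1)\le e^{\beta/2}\sqrt{\pi_c(0)\pi_c(2)}$. Each cube lies in at most $3^K$ of the sets $c^+$, so
$$\sum_c\pi_c(0)\le3^K,\qquad\sum_c\pi_c(2)\le3^KA(\delta,4).$$
Summing over $c$, with Cauchy–Schwarz and (11), we get
$$A(\delta,1)\le e^{\beta/2}3^K\big(2^K4^\kappa A^*\big)^{1/2}.$$
Take the supremum over $\delta$. Since $A^*$ is finite, it follows that $A^*\le e^\beta18^K4^\kappa$. Now (11) proves the lemma. ∎

**Lemma 7.** *For every $x>0$, $\;\mathbb E\,\#\{i:0<\Delta_i\le xm^{-\nu}\}\le C\max(x,x^\kappa)$.*

*Proof.* Take a dyadic $\delta\in(1/(6m),1/(3m)]$, so that each $c^+$ contains at most one arm. Write $xm^{-\nu}=2t\delta^\nu$, and note that $t\le Cx$. If $t\ge1$, apply Lemma 6.

If $t<1$ and $p_i\in c$, then $\pi_c(t)=\mathbb P\{\Delta_i\le2t\delta^\nu\}$. By (10) and the inequality $e^{tz}-1\le te^z$,
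$$\mathbb P\{0<\Delta_i\le2t\delta^\nu\}=\pi_c(t)-\pi_c(0)\le te^{\beta/2}\,\mathbb P\{\Delta_i\le2\delta^\nu\}.$$
Sum over $i$ and apply Lemma 6 again. ∎

Next we control the misfit near the optimum without a union bound over all cubes. Let $P_c$ be tensor-product polynomial interpolation at the nodes $x_c+\delta\{0,1/D,\dots,(D-1)/D\}^K$. Put $Y_c=X-P_cX$ and $\|Y_c\|=\sup_{x\in c}|Y_c(x)|$. The arms in $c$ form a cluster of misfit at most $\|Y_c\|$.

**Lemma 8.** *There is a constant $C_1$ such that, for every dyadic $\delta\le1$ and all $t,u\ge1$,*
$$\sum_{c\in\mathcal D_\delta}\mathbb P\{\Delta_c\le t\delta^\nu,\ \|Y_c\|>C_1u\delta^\nu\}\le C(t+u)^\kappa e^{-u^2/2}.$$
*Moreover, $\mathbb P\{\|Y_c\|>C_1u\delta^\nu\}\le Ce^{-u^2/2}$ for each $c\in\mathcal D_\delta$.*

*Proof.* Let $\alpha=\min(1,\nu/2)$, and let $g_\xi$ be the interpolation residual of $x\mapsto e^{\mathrm i\xi\cdot x}$ on $c$. We claim that, for $x,x'\in c$ and $\rho=|x-x'|/\delta$,
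$$|g_\xi(x)-g_\xi(x')|\le C\rho^\alpha\min\{|\delta\xi|^D,|\delta\xi|^\alpha\}.\tag{12}$$
Rescale $c$ to the unit cube. There, an interpolant has Lipschitz constant at most $C$ times its largest absolute value at the nodes.

- If $|\delta\xi|\le1$, subtract the Taylor polynomial of degree $D-1$, which $P_c$ reproduces. The remainder and its gradient are at most $C|\delta\xi|^D$, and (12) follows.
- If $|\delta\xi|>1$, the exponential changes by at most $2(\rho|\delta\xi|)^\alpha$ and its interpolant by at most $C\rho$. This again gives (12).

We have $S(\xi)\le\Gamma|\xi|^{-2\nu-K}$ and $2\alpha<2\nu<D$. Integrating the square of (12), and then (12) itself, against $S$ therefore gives
$$\operatorname{Var}\big(Y_c(x)-Y_c(x')\big)\le C\rho^{2\alpha}\delta^{2\nu},\qquad\big|\operatorname{Cov}\big(Y_c(x)-Y_c(x'),\mu_i\big)\big|\le C\rho^\alpha\delta^{2\nu}\tag{13}$$
for every arm $i$.

For $x\in c$, let $x_j$ be the lower corner of the dyadic cube of side $2^{-j}\delta$ containing $x$. Since $Y_c(x_0)=0$,
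$$Y_c(x)=\sum_{j\ge1}\big(Y_c(x_j)-Y_c(x_{j-1})\big).$$
As $x$ varies, generation $j$ contributes at most $2^{jK+1}$ variables
$$Z=\pm\frac{Y_c(x_j)-Y_c(x_{j-1})}{C_02^{-j\alpha}\delta^\nu}.$$
By (13), we can choose $C_0$ so that $\operatorname{Var}(Z)\le1$ and $|\operatorname{Cov}(Z,\mu_i)|\le\delta^\nu$ for all $i$. For $v>0$, the inequality $\mathbf 1\{Z>v\}\le e^{vZ-v^2}$ and (8) give
$$\mathbb P\{Z>v,\ \Delta_c\le t\delta^\nu\}\le e^{-v^2/2}\,\mathbb P\{\Delta_c\le(t+2v)\delta^\nu\},$$
because the shift changes each gap by at most $2v\delta^\nu$.

If, for every $j$, all variables of generation $j$ are at most $u+j$, then $\|Y_c\|\le C_1u\delta^\nu$. By Lemma 6, the sum in the statement is therefore at most
$$C\sum_{j\ge1}2^{jK}e^{-(u+j)^2/2}(t+2u+2j)^\kappa\le C(t+u)^\kappa e^{-u^2/2}.$$
The same union bound with $\mathbb P\{Z>v\}\le e^{-v^2/2}$ proves the second assertion. ∎

*Proof of (4).* The cubes of $\Pi(r_k/L)$ satisfy $L\delta^\nu\le r_k\le2^\nu L\delta^\nu$. For $k\ge2$, apply Lemmas 6 and 8 with $t=2^{3+\nu}L$ and $u=L/(4qC_1)$. This gives
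$$\mathbb En_{k,L}\le CL^\kappa,\qquad\mathbb Eb_{k,L}\le Ce^{-L^2/C},\tag{14}$$
where the second bound is trivial if $u<1$.

For $k=1$ there are at most $CL^\kappa$ cubes in all, so (14) follows from the second assertion of Lemma 8. That assertion for the unit cube also gives $\mathbb E\sup_{[0,1)^K}|X|^2\le C$, and hence $\mathbb EW_1^2\le C$. By Cauchy–Schwarz, the random weight $W_1$ therefore changes only the constants below.

Put $\ell_k=F-k+1$, so that $L\le4\ell_k$ on $\mathcal I_T$. Since $\sum_L4^Le^{-L^2/C}$ converges, averaging (2) yields
$$\bar R(T)\le C\sum_{k=1}^F\big(2^k\ell_k^{1+\kappa}+s\ell_k^\kappa\big)\le C2^F+CsF^{1+\kappa}.$$
As $2^F\le2\sqrt T$, this proves (4).

*Proof of (5).* The terms containing $s$ are bounded as before. If $b_{k,L}=1$, some cube contains two arms, which forces $2^k<m^\nu$. The other terms containing $b_{k,L}$ thus contribute at most $Cm^\nu$.

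Let $z_k=m^\nu2^{-k}$, $\ell=1+\log(T/m^{2\nu})$ and $\kappa'=\max(2,\kappa)$. Then $\ell_k\le2\ell+\log_2z_k$. Use (14), together with Lemma 7 for $k\ge2$ and $n\le(m+1)^K$ for $k=1$. The remaining terms of (2) then have mean at most
$$Cm^\nu\sum_{k=1}^F\frac{\ell_k}{z_k}\min\big\{\ell_k^\kappa,\ \max(z_k,z_k^\kappa)\big\}.$$
We split the sum into three ranges.

- At most $2\ell$ levels have $z_k\le1$, and each contributes at most $2\ell$.
- The levels with $1<z_k\le\ell$ contribute at most $C\ell\sum z_k^{\kappa'-1}\le C\ell^{\kappa'}$.
- A level with $2^j\ell<z_k\le2^{j+1}\ell$, where $j\ge0$, has $\ell_k\le C(1+j)\ell$. It contributes at most $C2^{-j}(1+j)^{1+\kappa}\ell^\kappa$, which is summable in $j$.

The sum is at most $C\ell^{\kappa'}$, which proves (5). ∎

## Appendix D: Proof of Corollary 4

Run MCPA-SC up to a slot $T_0$, chosen below. Then restart the clock and the data, and use the following rule. It combines the index and analysis of [20, Chapter 8] with blocks in the spirit of [5].

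Play each arm once. Whenever a new block is due at time $t$, select the arm with the largest index $\bar y_{i,N}+\sqrt{2\log\phi(t)/N}$. Here $N$ is the arm's sample count, $\bar y_{i,N}$ is the mean of its first $N$ rewards, and $\phi(t)=1+t\log^2t$. If $N=j^2$, play the arm until its count is $(j+1)^2$.

Fix $i\ne i^*$ and $0<\epsilon\le\Delta_i/4$. The times $t$ at which the index of $i^*$ is at most $\mu_{i^*}-\epsilon$ for some $N\ge1$ form an initial segment. Its length $\tau$ satisfies
$$\mathbb E\tau\le\sum_{t,N\ge1}\frac{e^{-N\epsilon^2/2}}{\phi(t)}\le\frac6{\epsilon^2}.$$
Let $\tau'$ be the last $N$ with $\bar y_{i,N}\ge\mu_i+\epsilon$, or zero if there is none. The exponential maximal inequality gives $\mathbb P\{\tau'\ge N\}\le e^{-N\epsilon^2/2}$, so $\mathbb E\tau'\le2/\epsilon^2$.

Whenever $i$ is selected by time $T$, its count is at most
$$J=\tau+\tau'+\frac{2\log\phi(T)}{(\Delta_i-2\epsilon)^2}.$$
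Thus $i$ receives at most $(\sqrt J+1)^2$ plays, in at most $\sqrt{\min(J,T)}+1$ blocks. Taking $\epsilon=\Delta_i(\log T)^{-1/3}/4$ proves the assertion for fixed $\mu$, since the first $T_0$ slots add only a constant.

For the prior average, take $\epsilon=\Delta_i/4$, so that $\mathbb EJ\le C\log T/\Delta_i^2$. In what follows, $O(\cdot)$ may depend on the arm set and on $s$. Arms with $\Delta_i>m^{-\nu}$ contribute $O(\log T)$. By Lemma 7, arms with $\Delta_i\le T^{-1/2}$ contribute $O(1)$, and each dyadic range of gaps in between contributes at most $Cm^\nu(\log T+s\sqrt{\log T})$.

The average loss of the block rule, including the switch at the hand-over, is therefore at most
$$Cm^\nu\log^2T+O\big((\log T)^{3/2}\big).$$
Choose $T_0\ge m^{2\nu}$ so large that, for all $T\ge T_0$, this is below both $\sqrt T$ and $2Cm^\nu(1+\log(T/m^{2\nu}))^2$. Adding the loss of MCPA-SC, which is nondecreasing in $T$, preserves (4) and (5). ∎

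## Appendix E: Proof of Theorem 5

Fix a slot $t\le T$ and put $I=a(t)$. Given the past and $I$, the vector $\mu$ is Gaussian with precision matrix $\Sigma_0^{-1}+\operatorname{diag}(N)$, where the play counts $N_i$ sum to at most $T$. By Cauchy–Schwarz, every nonzero vector $h$ gives
$$\operatorname{Var}(\mu_j-\mu_i\mid\text{past},I)\ge\frac{(h_j-h_i)^2}{h^\top\Sigma_0^{-1}h+T\|h\|_\infty^2}.\tag{15}$$

*(a)* Since losses are nonnegative, we may keep only the first $\lfloor m^{2\nu}\rfloor$ slots and assume that $T\le m^{2\nu}$. Let $\delta\le1$ be the smallest power of two that is at least $\min\{1,16T^{-1/(2\nu)}\}$. Then $\delta\ge16/m$ and $T^{-1/2}\le\delta^\nu\le CT^{-1/2}$. It suffices to prove that $\mathbb E\Delta_I\ge\delta^\nu/C$.

For each arm $i$, fix an arm $i'$ in the same cube of $\mathcal D_\delta$ with $\|p_i-p_{i'}\|_\infty\ge\delta/4$. Put $U=\mu_{I'}-\mu_I$, so that $\Delta_I\ge\max(U,0)$. The bump of the cube of side $\delta/8$ containing $p_I$ vanishes at $p_{I'}$. By (9) and (15), the conditional variance of $U$ is at least $\delta^{2\nu}/C$.

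Write $\delta_j=2^j\delta$ for those $j\ge0$ with $\delta_j\le1$. By Lemma 8, for a sufficiently large constant $u$, the following hold together with probability at least $7/8$:

- $\sup_{[0,1)^K}|X|\le u$;
- for every $j$, each $c\in\mathcal D_{\delta_j}$ with $\Delta_c\le\delta_j^\nu$ has $\|Y_c\|\le C_1(u+j)\delta_j^\nu$.

On this event, take an arm with $\Delta_i\le\delta^\nu$, and let $c_j\in\mathcal D_{\delta_j}$ contain it. The polynomial $P_{c_j}X-P_{c_{j+1}}X=Y_{c_{j+1}}-Y_{c_j}$ is bounded on $c_j$ by $C(1+j)\delta_j^\nu$. By equivalence of norms on polynomials of bounded degree, its Lipschitz constant there is at most $C(1+j)\delta_j^{\nu-1}$. The interpolant on the unit cube has Lipschitz constant at most $C$.

Since $\nu<1$, summing over $j$ shows that $P_{c_0}X$ has Lipschitz constant at most $C\delta^{\nu-1}$ on $c_0$. Together with the bound on $\|Y_{c_0}\|$, this gives $|\mu_{i'}-\mu_i|\le C_2\delta^\nu$.

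If $\mathbb E\Delta_I\ge\delta^\nu/8$, we are done. Otherwise, Markov's inequality and the preceding bound give $\mathbb P\{U\ge-C_2\delta^\nu\}\ge3/4$. So with probability at least $1/2$, this event has conditional probability at least $1/2$. When that happens, the conditionally Gaussian variable $U$ has mean at least $-C_2\delta^\nu$ and variance at least $\delta^{2\nu}/C$. It then exceeds $\delta^\nu$ with conditional probability at least $1/C$. Hence $\mathbb E\Delta_I\ge\delta^\nu/C$.

*(b)* By (3) and continuity, we can place two arms so that $d^2:=\operatorname{Var}(\mu_1-\mu_2)=1/(C_3T)$, where $C_3\ge1$. The vector $h=(1,-1)$ has $h^\top\Sigma_0^{-1}h=4/d^2$.

Let $I'$ be the arm not played, and put $U=\mu_{I'}-\mu_I$. By (15), its conditional variance is at least $4d^2/5$. By Chebyshev's inequality, $\mathbb P\{U\ge-2d\}\ge3/4$. The final argument of part (a) now gives $\mathbb E\Delta_I\ge d/C$ in every slot. ∎

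## References

[1] Z. Wang and C. Shen, "Small cell transmit power assignment based on correlated bandit learning," arXiv:1703.05975, 2017.

[2] P. Reverdy, V. Srivastava, and N. E. Leonard, "Modeling human decision making in generalized Gaussian multiarmed bandits," *Proc. IEEE*, 2014.

[3] V. Srivastava, P. Reverdy, and N. E. Leonard, "Correlated multiarmed bandit problem: Bayesian algorithms and regret analysis," arXiv:1507.01160, 2015.

[4] T. L. Lai and H. Robbins, "Asymptotically efficient adaptive allocation rules," *Adv. Appl. Math.*, 1985.

[5] R. Agrawal, M. V. Hegde, and D. Teneketzis, "Asymptotically efficient adaptive allocation rules for the multiarmed bandit problem with switching cost," *IEEE Trans. Autom. Control*, 1988.

[6] T. Jin, J. Tang, P. Xu, K. Huang, X. Xiao, and Q. Gu, "Almost optimal anytime algorithm for batched multi-armed bandits," *ICML*, 2021.

[7] N. Srinivas, A. Krause, S. M. Kakade, and M. Seeger, "Information-theoretic regret bounds for Gaussian process optimization in the bandit setting," *IEEE Trans. Inf. Theory*, 2012.

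[8] S. Vakili, K. Khezeli, and V. Picheny, "On information gain and regret bounds in Gaussian process bandits," *AISTATS*, 2021.

[9] S. Shekhar and T. Javidi, "Gaussian process bandits with adaptive discretization," *Electron. J. Stat.*, 2018.

[10] J. Scarlett, "Tight regret bounds for Bayesian optimization in one dimension," *ICML*, 2018.

[11] S. Iwazaki, "Improved regret bounds for Gaussian process upper confidence bound in Bayesian optimization," *NeurIPS*, 2025.

[12] Z. Wang, V. Y. F. Tan, and J. Scarlett, "Tight regret bounds for noisy optimization of a Brownian motion," *IEEE Trans. Signal Process.*, 2022.

[13] J.-B. Grill, M. Valko, and R. Munos, "Optimistic optimization of a Brownian," *NeurIPS*, 2018.

[14] R. Kleinberg, A. Slivkins, and E. Upfal, "Multi-armed bandits in metric spaces," *STOC*, 2008.

[15] Y. Feng, Z. Huang, and T. Wang, "Lipschitz bandits with batched feedback," *NeurIPS*, 2022.

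[16] P. Auer and R. Ortner, "UCB revisited: Improved regret bounds for the stochastic multi-armed bandit problem," *Period. Math. Hungar.*, 2010.

[17] Y. Liu, Y. Wang, and A. Singh, "Smooth bandit optimization: Generalization to Hölder space," *AISTATS*, 2021.

[18] B. Awerbuch and R. Kleinberg, "Online linear optimization and adaptive routing," *J. Comput. Syst. Sci.*, 2008.

[19] G. M. Molchan, "Maximum of a fractional Brownian motion: Probabilities of small values," *Commun. Math. Phys.*, 1999.

[20] T. Lattimore and C. Szepesvári, *Bandit Algorithms*. Cambridge University Press, 2020.
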